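\documentclass{article}

\usepackage{amsmath,amssymb}

\title{Mass Problem Semantics for\\ Intuitionistic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\def\IEL{\mathsf{IEL}}
\def\IELp{\mathsf{IEL}^{+}}
\def\IELJ{\mathsf{IEL}^{J}}
\def\WEM{\mathsf{WEM}}
\def\D{\mathcal{D}}
\def\Sat{\mathcal{S}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}

\begin{document}
\maketitle

\begin{abstract}
We interpret the intuitionistic epistemic logic $\IEL$ in Muchnik's non-uniform calculus
of mass problems, where $KF$ becomes the problem of solving $F$ with the help of a
trusted source. We prove that $\IEL$ is sound and complete for one fixed source, which
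supplies dominating functions. Paths in binary trees and random sequences both yield
$\IEL+(KKF\to KF)$. For the Turing jump we give a finite axiomatization and show that
this logic is decidable in doubly exponential time and {\sf EXPTIME}-hard. In these
theorems $\bot$ may denote a nonempty problem. If it must denote the empty one, each
logic gains exactly the weak law of excluded middle. For formulas built with $\wedge$,
$\to$ and $K$, the results on domination and on the jump also hold in Medvedev's uniform
semantics.
\end{abstract}

\section{Introduction}
The logic $\IEL$ of S.~Artemov and T.~Protopopescu \cite{AP} extends intuitionistic
propositional logic by a modality $K$ and three axiom schemes:
\begin{itemize}
\item $K(F\to G)\to (KF\to KG)$ \quad (distribution)
\item $F\to KF$ \quad (co-reflection)
\item $\neg K\bot$ \quad (consistency)
\end{itemize}
Its only rule is Modus Ponens.

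The axioms are justified by an informal extension of the Brouwer-Heyting-Kolmogorov
semantics. The formula $KF$ says that $F$ has been verified, possibly by trusted means
that do not deliver a proof. V.~Krupski and A.~Yatmanov \cite{KY}, who found a cut-free
calculus for $\IEL$ and proved its {\sf PSPACE}-completeness, illustrate this by a
trusted database of true facts. Is there a concrete source whose laws are exactly those
of $\IEL$? And what are the laws of the standard database of computability theory, the
halting problem?

We answer both questions in Kolmogorov's calculus of problems \cite{Kol}, as formalized
by A.~Muchnik \cite{Much}. An oracle $x$ solves $KF$ if $x$, together with any correct
reply of the source to $x$, computes a solution of $F$. The logics of four classical
sources turn out to be the following (Theorem \ref{MAIN}).

\begin{center}
\begin{tabular}{ll}
The source supplies & Its logic\\ \hline
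a bound for all $x$-computable functions & $\IEL$\\
paths in all infinite $x$-computable binary trees & $\IELp$\\
a sequence that is random relative to $x$ & $\IELp$\\
the halting problem relative to $x$ & $\IELJ$
\end{tabular}
\end{center}
Here $\IELp$ is $\IEL+(KKF\to KF)$, and $\IELJ$ is $\IEL$ with the schemes
$$
(J_\vee)\ \ K(F\vee G)\to KF\vee KG,\qquad (J_\to)\ \ (KF\to KG)\to K(F\to G).
$$

The treatment of $\bot$ needs care even without $K$. When $\bot$ is the empty problem,
the weak law of excluded middle $\neg F\vee\neg\neg F$ ($\WEM$) is valid. Intuitionistic
logic is recovered by letting $\bot$ denote a suitable nonempty problem. This was proved
by E.~Skvortsova \cite{Skv} for Medvedev's uniform semantics \cite{Med}, and by A.~Sorbi
and S.~Terwijn \cite{ST} for Muchnik's. The table follows this convention. We also prove
that with the empty $\bot$ each logic gains $\WEM$ and nothing else. For formulas without
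$\bot$ the two conventions agree.

T.~Protopopescu \cite{Prot} gave $\IEL$ an arithmetical interpretation through a logic of
proofs and verifications. Treating an oracle as a modality is a known idea in
realizability \cite{Hyl,AB}, but those modalities are idempotent, whereas $K$ in $\IEL$
is not. The logic $\IELp$ is the lax logic of \cite{FM} with consistency (see \cite{LV}).
The schemes $(J_\vee)$ and $(J_\to)$ are known as laws of ``next'' on the persistent
frames of intuitionistic temporal logic \cite{BBDF}. We know of no earlier completeness
theorem for these logics in terms of mass problems.

As in R.~Kuyper's work on the language without $K$ \cite{Kuy}, we map a countable initial
segment of the Turing degrees onto a Kripke frame (Sections \ref{SEC2}, \ref{SEC3}). The
new difficulty is that the map must respect the source on all degrees that happen to lie
below the chosen ones. For bounds and for the jump we control these degrees by a rank
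which generic extensions preserve (Sections \ref{SEC4}, \ref{SEC5}). Section \ref{SEC6}
treats uniform solutions of formulas without $\vee$ and $\bot$.

The logic $\IELJ$ is not complete for its finite frames. We prove that it is decidable by
a pumping argument (Section \ref{SEC7}) and that it is {\sf EXPTIME}-hard (Section
\ref{SEC8}). Our upper bound is {\sf 2EXPTIME}, so its exact complexity remains open.

\section{Kripke models}\label{SEC2}
The language has variables, $\bot$, $\wedge$, $\vee$, $\to$ and $K$. Below $L$ is one of
$\IEL$, $\IELp$, $\IELJ$.

\begin{defin}\rm
An {\em $\IEL$-frame} is a poset $(W,\le)$ with a relation $R\subseteq{\le}$ such that
every point has an $R$-successor, and $v_0\le v\,R\,w\le w_0$ implies $v_0\,R\,w_0$.

It is an {\em $\IELp$-frame} if $v\,R\,w$ implies $v\le s\le w$ for some {\em reflexive}
point $s$, that is, one with $s\,R\,s$.

It is an {\em $\IELJ$-frame} if there is a function $j:W\to W$ such that $v\,R\,w$ iff
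$j(v)\le w$, and every $w\ge j(v)$ equals $j(v')$ for some $v'\ge v$.
\end{defin}
Note that $j$ is monotone and $v\le j(v)$. Models are intuitionistic Kripke models in
which $v$ forces $KF$ iff all $R$-successors of $v$ force $F$. The theorems of $L$ hold
in all models on $L$-frames.

An {\em $L$-theory} is a set of formulas that contains $L$ and is closed under Modus
Ponens. It is {\em prime} if it omits $\bot$ and contains a disjunct of each of its
disjunctions. The next lemma is the usual canonical construction (see \cite{AP} for
$\IEL$ and \cite{BG} for reflexive points).

\begin{lem}\label{CANON}
Every prime $L$-theory $T$ is the set of formulas forced at the least point of a model on
a countable $L$-frame. If $T$ contains all instances of $\WEM$, the frame can be chosen
to have a greatest point too.
\end{lem}
\proof Order the prime extensions of $T$ by inclusion. Put $\Gamma^K=\{F:KF\in\Gamma\}$,
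and $\Gamma\,R\,\Delta$ iff $\Gamma^K\subseteq\Delta$. The set $\Gamma^K$ is a consistent
theory containing $\Gamma$. We use the separation principle: if a theory contains no
disjunction of members of a nonempty set, it has a prime extension disjoint from that
set. It shows that we have an $\IEL$-frame, and that $\Gamma$ forces $F$ iff $F\in\Gamma$.

Case $L=\IELp$. Let $\Gamma\,R\,\Delta$. By Zorn's lemma there is a minimal prime
$\Theta$ with $\Gamma^K\subseteq\Theta\subseteq\Delta$. Suppose $KF\in\Theta$. By
minimality and separation, $KF\vee G\in\Gamma^K$ for some $G\notin\Theta$. Then
$KK(F\vee G)\in\Gamma$, so $F\vee G\in\Gamma^K$ and $F\in\Theta$. Thus $\Theta$ is
reflexive.

Case $L=\IELJ$. By $(J_\vee)$ the theory $j(\Gamma)=\Gamma^K$ is prime. Let
$\Delta\supseteq\Gamma^K$ be prime. The theory generated by $\Gamma\cup\{KF:F\in\Delta\}$
contains no disjunction of formulas $KG$ with $G\notin\Delta$. Otherwise $\Gamma$ would
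contain $KF\to KG$ for some $F\in\Delta$, $G\notin\Delta$, and $(J_\to)$ would put $F\to
G$ into $\Delta$. Separation gives $\Gamma'\supseteq\Gamma$ with $j(\Gamma')=\Delta$.

If $T$ contains $\WEM$, then $\{F:\neg\neg F\in T\}$ is its greatest prime extension.
Finally, the frame conditions and the forcing clauses are first-order, so we can pass to
a countable elementary submodel. \fin

\section{Problems and trusted sources}\label{SEC3}
Let $\D$ be the set of Turing degrees, with the least element $0$, join $x\vee y$, jump
$x'$ and iterated jump $x^{(k)}$. In Muchnik's semantics a problem is determined by the
degrees that compute one of its solutions. So a {\em problem} is an upward closed set
$A\subseteq\D$. It is {\em solvable} if $0\in A$. Conjunction is intersection,
disjunction is union, and
$$
A\to B=\{x: \mbox{every $y\ge x$ that belongs to $A$ belongs to $B$}\}.
$$

\begin{defin}\rm
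A {\em source} is a relation $\prec$ for which $(\D,\le,\prec)$ is an $\IEL$-frame. It
acts on problems by
$$
KA=\{x:\mbox{$y\in A$ whenever $x\prec y$}\}.
$$
\end{defin}
The relation $x\prec y$ says that $y$ computes $x$ and some correct reply to $x$. We
consider four sources.
\begin{itemize}
\item $x\prec_B y$ iff $x\le y$ and $y$ computes a function that dominates (exceeds on
almost all arguments) each total $x$-computable function.
\item $x\prec_P y$ iff $x\le y$ and every infinite $x$-computable binary tree has a
$y$-computable path.
\item $x\prec_M y$ iff $x\le y$ and $y$ computes a sequence that is Martin-L\"of random
relative to $x$.
\item $x\prec_J y$ iff $x'\le y$.
\end{itemize}
All of them are irreflexive. The logic {\em associated} with $\prec_B$ is $\IEL$, with
$\prec_P$ and $\prec_M$ it is $\IELp$, and with $\prec_J$ it is $\IELJ$.

\begin{defin}\rm
An {\em interpretation} for a source assigns to $\bot$ a problem $Z$ with $KZ=Z$, and to
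each variable a problem containing $Z$. It is {\em standard} if $Z=\emptyset$. The value
of a formula $F$ is denoted by $[F]$, and $F$ is {\em solvable} if $[F]$ is.
\end{defin}
Thus a solution of the absurd problem $Z$ solves everything, and the source does not help
to find one.

\begin{lem}[Soundness]\label{SOUND}
For each of the four sources, the theorems of the associated logic $L$ are solvable under
all interpretations, and those of $L+\WEM$ under all standard ones.
\end{lem}
\proof All values contain $Z$, and $KZ=Z$. This takes care of the axioms with $\bot$. The
other axioms of $\IEL$ hold in every $\IEL$-frame, and Modus Ponens preserves
solvability. For $Z=\emptyset$ we have $\WEM$, since any two degrees have an upper bound.

The scheme $KKF\to KF$ holds if $x\prec y$ implies $x\prec z\prec y$ for some $z$. For
$\prec_P$ this is the density theorem of \cite{Sim}. For $\prec_M$ it follows from van
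Lambalgen's theorem (see \cite{DH}): if $r_0\oplus r_1$ is random relative to $x$, then
$r_0$ is random relative to $x$, and $r_1$ relative to $x$ joined with $r_0$.

By the relativized Friedberg theorem \cite{Fri}, every $y\ge x'$ is the jump of some
$z\ge x$. So $(\D,\le,\prec_J)$ is an $\IELJ$-frame. \fin

A {\em segment} is a nonempty downward closed set of degrees. It need not be closed under
joins.

\begin{defin}\rm
Let $W$ be a frame with the least point $w_*$. A {\em cover} of $W$ by a source $\prec$
is a map $f$ from a segment $I$ to $W$ such that $f(0)=w_*$ and for all $x\in I$
$$
\begin{array}{l}
\{f(y): y\in I,\ x\le y\}=\{w: f(x)\le w\},\\[3pt]
\{f(y): y\in I,\ x\prec y\}=\{w: f(x)\,R\,w\}.
\end{array}
$$
\end{defin}

\begin{lem}\label{TRANSFER}
Suppose $W$ has a cover by $\prec$. For every model on $W$ there is an interpretation
under which the solvable formulas are those forced at $w_*$. If $W$ has a greatest point,
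the interpretation can be chosen standard.
\end{lem}
\proof Put $Z=\D\setminus I$. Every $x\in I$ has a $\prec$-successor in $I$, so $KZ=Z$.
Define the values of variables by
$$
[F]=Z\cup\{x\in I: f(x)\mbox{ forces }F\}.
$$
By induction this equality extends to all formulas. The two conditions on $f$ give the
steps for $\to$ and $K$.

If $t$ is the greatest point, then $w\,R\,t$ for all $w$. Hence $f$ remains a cover when
we extend it by $f(x)=t$ for all $x\notin I$. For the extended cover $Z=\emptyset$. \fin

\section{Generic extensions}\label{SEC4}
Define the {\em rank} of a degree by
$$
\rho(x)=\sup\{m\in\omega: 0^{(k+m)}\le x^{(k)}\mbox{ for some }k\}\in\omega\cup\{\infty\}.
$$
It follows from the definition that $\rho$ is monotone, $\rho(0)=0$ and
$\rho(x')=\rho(x)+1$. The relativized domination theorem of D.~Martin \cite{Mar} states
that $x\prec_B y$ iff $x\le y$ and $x''\le y'$. Therefore
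\begin{equation}\label{RANK}
x\prec_B y\quad\mbox{implies}\quad\rho(y)\ge\rho(x)+1.
\end{equation}

For $g\in\omega^\omega$ we write $x\vee g$ for the join of $x$ with the degree of $g$.
The words ``for generic $g$'' mean ``for all $g$ in a comeager set''. Countably many such
requirements can be met at once. The following facts are standard.

\begin{lem}\label{GEN} Let $x$ be a degree.
\begin{enumerate}
\item For generic $g$ we have $x<x\vee g$ and $(x\vee g)^{(k)}=x^{(k)}\vee g$ for all $k$.
\item If a closed set $C\subseteq 2^\omega$ has no $x$-computable member, then for
generic $g$ it has no $(x\vee g)$-computable member. In particular, if $z\not\le x$, then
$z\not\le x\vee g$ for generic $g$.
\end{enumerate}
\end{lem}
\proof Item 1 is the usual property of arithmetical genericity, relativized to $x$ (see
\cite{Joc}). For item 2 take a set $X$ of degree $x$ and a Turing functional $\Phi$.
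Suppose the set of all $g$ with $\Phi^{X\oplus g}\in C$ is dense above a string $\sigma$.
Using $X$, we can find $\sigma\subseteq\sigma_1\subseteq\sigma_2\subseteq\ldots$ such
that $\Phi^{X\oplus\sigma_n}$ converges on the first $n$ arguments. These values agree
with a member of $C$. Their limit is an $x$-computable member of $C$, a contradiction. So
the set is nowhere dense. \fin

For the rest of the section fix a countable segment $I$ and $x\in I$. A degree $y$ is
{\em fresh over $x$} if $x<y$ and every $z\in I$ with $z\le y$ satisfies $z\le x$. Such
$y$ does not belong to $I$.

\begin{lem}\label{IDLE}
There is a degree $y$, fresh over $x$, such that
\begin{enumerate}
\item[(a)] $z\le y^{(k)}$ implies $z\le x^{(k)}$, for all $k$ and all $z\in I$;
\item[(b)] $\rho(y)=\rho(x)$;
\item[(c)] for $z\le x$, the relation $z\prec_P y$ implies $z\prec_P x$, and $z\prec_M y$
implies $z\prec_M x$.
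\end{enumerate}
In fact, $y=x\vee g$ has these properties for generic $g$.
\end{lem}
\proof We have $y^{(k)}=x^{(k)}\vee g$. Apply item 2 of Lemma \ref{GEN} to each $x^{(k)}$
and to the countably many degrees $z\in I\cup\{0^{(n)}:n\in\omega\}$. This gives
freshness, (a) and (b). For (c) apply it to $x$ and to countably many closed sets. For
each $z\le x$ take the sets of paths of $z$-computable trees, and the complements of the
levels of a universal Martin-L\"of test relative to $z$. \fin

\begin{lem}\label{STEPP}
If $\prec$ is $\prec_P$ or $\prec_M$, there is $y$ fresh over $x$ with $x\prec y$.
\end{lem}
\proof Given countably many degrees $z_n\not\le x$, there is $y$ with $x\prec y$ that
lies above none of them. For $\prec_P$ this is the relativized cone avoidance theorem
\cite{JS}. For $\prec_M$ it holds because the sequences $r$ with $z_n\le x\vee r$ form a
null set (see \cite{DH}). Let $z_n$ list the members of $I$ that are not below $x$. \fin

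\begin{lem}\label{STEPB}
There is $y$ fresh over $x$ with $x\prec_B y$ and $\rho(y)=\rho(x)+1$.
\end{lem}
\proof Take a set $X$ of degree $x$ and put $Y=X''$. We build a generic limit
approximation of $Y$. Call a binary string $\tau$ an {\em $e$-extension} of $\sigma$ if
$\tau\supseteq\sigma$ and $\tau(\langle i,s\rangle)=Y(i)$ whenever $i<e$ and
$|\sigma|\le\langle i,s\rangle<|\tau|$. This relation is transitive, and it is decidable
given the first $e$ bits of $Y$. Every $(e+1)$-extension is an $e$-extension.

For $g\in\omega^\omega$ define strings $\sigma_e$, starting from the empty one. Let
$\tau_e$ be the proper $e$-extension of $\sigma_e$ with number $g(e)$ in the
length-lexicographic order. Let $\sigma_{e+1}$ be the first $e$-extension $\tau$ of
$\tau_e$ for which $\Phi_e^{X\oplus\tau}(e)$ halts. If there is none, put
$\sigma_{e+1}=\tau_e$. Let $H=\bigcup_e\sigma_e$, and let $y$ be the degree of $X\oplus H$.

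We have $\lim_s H(\langle i,s\rangle)=Y(i)$. So $x''\le y'$, that is, $x\prec_B y$. All
initial segments of $H$ that extend $\tau_e$ are its $e$-extensions. Hence
$\Phi_e^{X\oplus H}(e)$ halts iff $\tau$ was found at step $e$. The whole construction is
computable from $Y\oplus g$, so $y'\le x''\vee g$. For generic $g$, Lemma \ref{IDLE}(b),
applied to $x''$ and the segment below it, gives
$$
\rho(y)+1=\rho(y')\le\rho(x''\vee g)=\rho(x)+2.
$$
Together with (\ref{RANK}) this yields $\rho(y)=\rho(x)+1$.

It remains to show that $y$ is fresh for generic $g$. Fix a set $C$ not computable from
$X$, a functional $\Phi$, and values $g(0),\ldots,g(e-1)$. They determine $\sigma_e$.
Suppose that for some $e$-extension $\tau$ of $\sigma_e$ a value of $\Phi^{X\oplus\tau}$
disagrees with $C$. We may take $\tau$ proper and choose $g(e)$ so that $\tau_e=\tau$.
This ensures $\Phi^{X\oplus H}\ne C$. If there is no such $\tau$, then $\Phi^{X\oplus
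H}\ne C$ for every continuation of $g$, since otherwise $X$ would compute $C$ by a search
through the $e$-extensions of $\sigma_e$. So the set of all $g$ with $\Phi^{X\oplus H}=C$
is nowhere dense. Only countably many $\Phi$ and $C$ are relevant. \fin

\section{The four sources are complete}\label{SEC5}
Let $W$ be a countable frame with the least point $w_*$. We build a cover as the union of
a chain of maps $f:I\to W$ on countable segments. Each map sends $0$ to $w_*$, is
monotone, and takes $\prec$ to $R$.

A pair $x\in I$, $w\in W$ is a {\em $\le$-task} if $f(x)\le w$, and an {\em $R$-task} if
$f(x)\,R\,w$. The task is {\em fulfilled} if $f(y)=w$ for some $y\in I$ with $x\le y$,
respectively $x\prec y$. There are countably many tasks at each stage. So it suffices to
show that one task can be fulfilled by an extension that keeps the old values and
preserves the invariants of the construction. Dovetailing then gives a cover.

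Degrees added in an extension are called {\em new}. A new degree never lies below an old
one.

\begin{lem}\label{COVB}
Every countable $\IEL$-frame with a least point has a cover by $\prec_B$.
\end{lem}
\proof Every $x\in I$ will have finite rank and will carry a chain
$$
f_0(x)\;R\;f_1(x)\;R\;\ldots\;R\;f_{\rho(x)}(x)=f(x)
$$
such that
\begin{equation}\label{INVB}
f_i(z)\le f_i(x)\quad\mbox{whenever $z\le x$ and $i\le\rho(z)$.}
\end{equation}
Then $z\le x$ implies $f(z)\le f_{\rho(z)}(x)\le f(x)$. If $z\prec_B x$, then
$\rho(z)<\rho(x)$ by (\ref{RANK}), so $f(z)\,R\,f(x)$. We start with $I=\{0\}$ and
$f_0(0)=w_*$.

Consider a task $(x,w)$. For a $\le$-task, take $y$ from Lemma \ref{IDLE}, copy the chain
of $x$ and replace its last member by $w$. For an $R$-task, take $y$ from Lemma
\ref{STEPB}, copy the chain of $x$ and append $w$. In both cases we get an $R$-chain
$w_0,\ldots,w_{\rho(y)}=w$ with $f_i(x)\le w_i$ for $i\le\rho(x)$.

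Add to $I$ all degrees $u\le y$. For new $u$ put $f_i(u)=w_i$ for $i\le\rho(u)$. Condition
(\ref{INVB}) is trivial for two new degrees. If $z\le u$ with $z$ old and $u$ new, then
$z\le x$ by freshness, so $f_i(z)\le f_i(x)\le w_i$. Finally, $f(y)=w$. \fin

\begin{lem}\label{COVP}
Every countable $\IELp$-frame with a least point has a cover by $\prec_P$ and a cover by
$\prec_M$.
\end{lem}
\proof Let $\prec$ be either source. We keep $f$ monotone. In addition, for each $x\in I$
with $0\prec x$ we keep a reflexive point $s(x)\le f(x)$ such that
\begin{equation}\label{INVP}
f(z)\le s(x)\quad\mbox{whenever }z\prec x.
\end{equation}
Since $z\prec x$ implies $0\prec x$, such a map takes $\prec$ to $R$. We start with
$I=\{0\}$.

Case of a $\le$-task $(x,w)$. Take $y$ from Lemma \ref{IDLE} and add all $u\le y$ to $I$.
If $0\not\prec x$, then $0\not\prec y$, and we put $f(u)=w$ for all new $u$. Otherwise put
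$$
s(u)=s(x),\qquad f(u)=\begin{cases}s(x)&\mbox{if }u\prec y,\\ w&\mbox{otherwise}\end{cases}
$$
for new $u$. Every $z\le y$ has $f(z)\le w$, by freshness. Every $z\prec y$ has $f(z)\le
s(x)$. For new $z$ this holds by definition, and an old $z$ satisfies $z\le x$, hence
$z\prec x$ by Lemma \ref{IDLE}(c). These two facts give monotonicity and (\ref{INVP}),
because both $z\le u\prec y$ and $z\prec u\le y$ imply $z\prec y$. As $y\not\prec y$, we
have $f(y)=w$.

Case of an $R$-task $(x,w)$. Choose a reflexive $s$ with $f(x)\le s\le w$. Take $y$ from
Lemma \ref{STEPP}, add all $u\le y$, and put $f(u)=s(u)=s$ for new $u$. The invariants
hold by freshness. Then fulfil the $\le$-task $(y,w)$. \fin

\begin{lem}\label{COVJ}
Every countable $\IELJ$-frame with a least point has a cover by $\prec_J$.
\end{lem}
\proof First we build a countable segment $I$, closed under the jump and consisting of
degrees of finite rank, with a monotone map $h:I\to W$ such that $h(0)=w_*$,
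$h(x')=h(x)$, and
\begin{equation}\label{INVJ}
\mbox{if $h(x)\le w$, then $h(y)=w$ for some $y\ge x$ in $I$ with $\rho(y)=\rho(x)$.}
\end{equation}
Start with the arithmetical degrees and the constant map $w_*$. To meet one instance of
(\ref{INVJ}), take $y$ from Lemma \ref{IDLE} and add all degrees that lie below some
$y^{(k)}$. Put $h(u)=w$ for new $u$. The jump of a new degree is new. If an old $z$ lies
below $y^{(k)}$, then $z\le x^{(k)}$, so $h(z)\le h(x)\le w$. Thus $h$ keeps its
properties, and dovetailing gives (\ref{INVJ}).

Now define
$$
f(x)=j^{\rho(x)}(h(x)).
$$
This map is monotone, $f(0)=w_*$ and $f(x')=j(f(x))$. Let $f(x)\le v$. Using the frame
condition $\rho(x)$ times, we find $w\ge h(x)$ with $j^{\rho(x)}(w)=v$. The degree $y$
from (\ref{INVJ}) has $f(y)=v$. This proves the first condition on a cover. The second
condition for $x$ is the first one for $x'$. \fin

\begin{theo}\label{MAIN}
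Let $\prec$ be one of $\prec_B$, $\prec_P$, $\prec_M$, $\prec_J$, and let $L$ be the
associated logic.
\begin{enumerate}
\item Every prime $L$-theory is the set of all formulas solvable under some
interpretation.
\item $L\vdash F$ iff $F$ is solvable under all interpretations.
\item $L+\WEM\vdash F$ iff $F$ is solvable under all standard interpretations.
\item If $F$ does not contain $\bot$, then $L\vdash F$ iff $F$ is solvable under all
standard interpretations.
\end{enumerate}
\end{theo}
\proof Item 1 follows from Lemmas \ref{CANON}, \ref{TRANSFER} and
\ref{COVB}--\ref{COVJ}. They give a standard interpretation when the theory contains
$\WEM$. An unprovable formula is omitted by some prime theory, so items 2 and 3 follow
with Lemma \ref{SOUND}.

For item 4, refute $F$ at the least point of a model on a countable $L$-frame. Add a
greatest point $t$ that forces all variables, with $w\,R\,t$ for all $w$, including $t$.
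The result is an $L$-frame. The point $t$ forces all formulas without $\bot$, so $F$ is
still refuted. Apply Lemma \ref{TRANSFER} to a cover of the new frame. \fin

\begin{cor}
There is a single interpretation for $\prec_B$ under which the solvable formulas are
exactly the theorems of $\IEL$.
\end{cor}
\proof $\IEL$ has the disjunction property \cite{AP}, so it is a prime theory. \fin

\com The sources in Theorem \ref{MAIN} are fixed in advance. The problem $Z$ and the
values of variables are produced by the construction, and we do not claim that they have
a natural description.

\section{Uniform solutions}\label{SEC6}
In Medvedev's semantics a problem is a set $\A\subseteq\omega^\omega$. It is solvable if
it has a computable member. Two problems are {\em equivalent} if each is mapped into the
other by a Turing functional. The operations are
$$
\A\wedge\B=\{f\oplus g:f\in\A,\ g\in\B\},\quad
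\A\to\B=\{(e,f):\Phi_e^{f\oplus g}\in\B\mbox{ for all }g\in\A\}.
$$
Say that $g$ {\em bounds} $f$ if $g$ dominates all total $f$-computable functions. The
uniform versions of our first and last sources are
$$
\begin{array}{l}
K_B\A=\{(e,f):\Phi_e^{f\oplus g}\in\A\mbox{ whenever $g$ bounds $f$}\},\\[3pt]
K_J\A=\{(e,f):\Phi_e^{f'}\in\A\}.
\end{array}
$$
All these operations respect equivalence. A formula is {\em uniformly valid} if it is
solvable for all values of its variables.

\begin{theo}\label{UNIF}
A formula built from variables with $\wedge$, $\to$ and $K$ is uniformly valid for $K_B$
iff it is provable in $\IEL$. It is uniformly valid for $K_J$ iff it is provable in
$\IELJ$.
\end{theo}
\proof Part ``only if''. Replace an upward closed set of degrees by the set of all
functions of these degrees. Up to equivalence, this takes the operations $\cap$, $\to$,
$K$ of Section \ref{SEC3} to the operations above. Indeed, for $\to$ and $K$ one forgets
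the index $e$ in one direction and uses the identity functional in the other. So a
uniformly valid formula is solvable under all standard interpretations. Apply item 4 of
Theorem \ref{MAIN}.

Part ``if''. Let $L_0$ be the calculus in this language with Modus Ponens, the
intuitionistic axioms for $\wedge$ and $\to$, distribution, co-reflection and, in the
second case, $(J_\to)$. Build the canonical model from all $L_0$-theories, including the
set of all formulas. Its frame is an $\IEL$-frame. In the second case it is an
$\IELJ$-frame: for $\Delta\supseteq\Gamma^K$, the theory $\Gamma'$ generated by
$\Gamma\cup\{KF:F\in\Delta\}$ has $(\Gamma')^K=\Delta$, as in Lemma \ref{CANON}. So our
formula is provable in $L_0$, and it remains to check that $L_0$ is uniformly sound.

The intuitionistic part is sound by \cite{Med}. Co-reflection is solved by ignoring the
source. For distribution note that a bound for $f_1\oplus f_2$ is a bound for $f_1$ and
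$f_2$, and that $(f_1\oplus f_2)'$ uniformly computes $f_1'$ and $f_2'$.

For $(J_\to)$ let $(e,f)\in K_J\A\to K_J\B$. It suffices to compute a member of $\B$
uniformly from $e$, $f'$ and $g\in\A$. The usual proof of Friedberg's theorem is uniform.
From $f'\oplus g$ it computes some $h$ together with $(f\oplus h)'$, and a fixed
functional $\Phi_d$ recovers $g$ from $(f\oplus h)'$. Thus $(d,f\oplus h)\in K_J\A$.
Applying $(e,f)$ to it, we obtain $(c,h_1)\in K_J\B$ with $h_1$ uniformly computable from
$f\oplus h$. So we can compute $h_1'$ and then $\Phi_c^{h_1'}\in\B$. \fin

\com The theorem does not extend to formulas with $\vee$, which in this semantics is the
tagged union. The scheme $(J_\vee)$ is unprovable in $\IEL$ \cite{AP}, but it is
uniformly valid for $K_B$. The tag is determined by a finite part of a bound, and a bound
remains a bound after a finite change.

\section{$\IELJ$ is decidable}\label{SEC7}
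Fix a formula $F$. Let $\Sigma$ be the set of its subformulas and $k=|\Sigma|$. We
describe a point $v$ by the formulas from $\Sigma$ that hold at $v,j(v),j^2(v),\ldots$

\begin{defin}\rm
A {\em type} is a set $\tau\subseteq\Sigma$ with $\bot\notin\tau$ which meets the
following conditions for compound formulas from $\Sigma$. It contains $G\wedge H$ iff it
contains both $G$ and $H$, and $G\vee H$ iff it contains one of them. If it contains
$G\to H$ and $G$, it contains $H$.

A {\em column} is an infinite sequence of types
$\alpha_0\subseteq\alpha_1\subseteq\ldots$ such that $KG\in\alpha_i$ iff
$G\in\alpha_{i+1}$, for all $KG\in\Sigma$ and all levels $i$. We write $\alpha_\infty$
for its final type, and $\alpha\le\beta$ if $\alpha_i\subseteq\beta_i$ for all $i$.

A {\em defect} of $\alpha$ at level $i$ is an implication $G\to H$ from
$\Sigma\setminus\alpha_i$. A column $\beta$ {\em repairs} it if $\alpha\le\beta$,
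$G\in\beta_i$ and $H\notin\beta_i$. A set of columns is {\em saturated} if each defect of
each member is repaired by a member. The union $\Sat$ of all saturated sets is the
greatest saturated set.
\end{defin}

\begin{lem}\label{COL}
$\IELJ\nvdash F$ iff $F\notin\alpha_0$ for some $\alpha\in\Sat$.
\end{lem}
\proof Part ``only if''. Take a countermodel on an $\IELJ$-frame. Each point $v$ gives a
column, whose type at level $i$ consists of the formulas forced at $j^i(v)$. These
columns form a saturated set, because every point above $j^i(v)$ is $j^i(v')$ for some
$v'\ge v$.

Part ``if''. The set $\omega\times\Sat$ with the product order and
$j(i,\alpha)=(i+1,\alpha)$ is an $\IELJ$-frame. Let $(i,\alpha)$ force the variables from
$\alpha_i$. By induction on $G\in\Sigma$, it forces $G$ iff $G\in\alpha_i$. \fin

The {\em shift} of a column is obtained by deleting its first type. It lies above the
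column. The shifts of the members of $\Sat$ form a saturated set, so $\Sat$ is closed
under shifts.

A {\em block} is a maximal run of equal types in a column. A column has at most $k$
finite blocks, followed by an infinite one. If the length of a finite block is changed
from one number $\ge2$ to another, the result is again a column. We show that the lengths
of long blocks do not affect membership in $\Sat$. Put
$$
b_0=2,\qquad b_d=(kb_{d-1}+1)^{k+1}+2.
$$

\begin{lem}[Pumping]\label{PUMP}
Let $\tau^m$ be a finite block of a column $\pi\tau^m\gamma\in\Sat$, where $|\tau|\ge
k-d$. If $m,m'\ge b_d$, then $\pi\tau^{m'}\gamma\in\Sat$.
\end{lem}
\proof Induction on $d$. For $d=0$ there is no such block. Let $d>0$, $b=b_{d-1}$ and
$r=kb$. The induction hypothesis applies to all types that properly contain $\tau$, and a
column has at most $k$ of them. So a column $\beta\in\Sat$ with $\beta_a\supsetneq\tau$
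admits two transformations inside $\Sat$.

{\em Compression at $a$.} Shorten the finite blocks that occupy more than $b$ levels $\ge
a$, until each occupies exactly $b$ of them. The new column agrees with $\beta$ up to
level $a$ and equals $\beta_\infty$ from level $a+r$ on.

{\em Stretching at $a$ by $e$.} Some block occupies at least $b$ of the levels
$a,\ldots,a+r-1$. Lengthen it by $e$, or do nothing if it is infinite. The new column has
the same first type, and it has the type $\beta_n$ at level $n+e$ for every $n\ge a+r$.

Call a column $\delta$ a {\em tail} if $\delta_0\supsetneq\tau$. Let $T_n$ be the set of
tails with $\tau^n\delta\in\Sat$. These sets decrease, since $\Sat$ is closed under
shifts.

I. We claim that $T_{b_d}\subseteq T_l$ for all $l$.

Reduce a tail by cutting each finite block longer than $b$ to length $b$. This does not
affect membership in any $T_n$. In a reduced tail each formula first appears at a level
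less than $r$, or never. So there are at most $N=(r+1)^k$ reduced tails. Hence two
consecutive sets among $T_{2+t(r+1)}$, $0\le t\le N+1$, coincide. Thus $T_n=T_{n+r+1}$
for some $n$ with $2\le n\le N(r+1)+2=b_d$. It suffices to show that the set
$$
\mathcal{U}=\Sat\cup\{\tau^l\delta:\delta\in T_n,\ l\ge0\}
$$
is saturated.

Consider $\alpha=\tau^l\delta$ with $\delta\in T_n$ and $l=n+r+1+e$, $e\ge0$. For smaller
$l$ the column is in $\Sat$. A defect of $\alpha$ at a level $i<l-1$ is also a defect at
level $l-1$. A repair of the latter, shifted $l-1-i$ times, repairs the former, and
$\mathcal{U}$ is closed under shifts. So let $i\ge l-1$. The same implication is a defect
of $\tau^{n+r+1}\delta\in\Sat$ at level $i-e\ge n+r$. Let $\beta\in\Sat$ repair it.

If $\beta_n=\tau$, then $\beta=\tau^{n'}\delta'$ with $n'>n$ and $\delta'\in T_n$. The
column $\tau^e\beta\in\mathcal{U}$ is the required repair.

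If $\beta_n\supsetneq\tau$, stretch $\beta$ at $n$ by $e$. From level $l-1$ on, the result
repeats $\beta$ with the delay $e$. At lower levels its types contain $\tau$. So it lies
above $\alpha$ and repairs the defect.

II. Let $a$ be the length of $\pi$. We have $\gamma\in T_m$, so $\tau^l\gamma\in\Sat$ for
all $l$ by part I. For every $\alpha\in\Sat$ with $\alpha_a=\tau$ and
$\alpha_\infty\supseteq\gamma_\infty$ form the column
$$
\widehat\alpha=\alpha_0\ldots\alpha_{a-1}\tau^{m'}\gamma .
$$
The column $\pi\tau^{m'}\gamma$ is one of them. We show that these columns, together with
$\Sat$, form a saturated set.

The column $\tau^{a+m'}\gamma\in\Sat$ lies above $\widehat\alpha$ and agrees with it at
levels $\ge a$. So the defects of $\widehat\alpha$ at these levels are repaired in $\Sat$.

A defect at a level less than $a$ is also a defect of $\alpha$. Let $\beta\in\Sat$ repair
it there. Then $\beta_\infty\supseteq\gamma_\infty$. If $\beta_a=\tau$, then
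$\widehat\beta$ repairs the defect of $\widehat\alpha$. Otherwise compress $\beta$ at
$a$. The result agrees with $\beta$ below level $a$, contains $\tau$ from level $a$ on,
and contains $\gamma_\infty$ from level $a+r$ on. Since $r\le m'$, it lies above
$\widehat\alpha$ and repairs the defect. \fin

\begin{theo}\label{UPPER}
The derivability problems for $\IELJ$ and $\IELJ+\WEM$ belong to {\sf 2EXPTIME}.
\end{theo}
\proof Let $b=b_k$, so that $\log b=2^{O(k\log k)}$. Call two columns {\em similar} if
they become equal when each finite block longer than $b$ is cut to length $b$. There are
$(kb)^{O(k)}$ similarity classes, and by Lemma \ref{PUMP} the set $\Sat$ is a union of
classes.

Start with all classes. Delete a class whenever one of its members has a defect with no
repair in the remaining classes. No class from $\Sat$ is ever deleted, and what is left
at the end is saturated. So the process computes $\Sat$, and Lemma \ref{COL} decides $F$.

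We have to make the deletion test finite. Given a column $\alpha$ with a defect at level
$i$, mark $i$ and the first levels of all blocks. Suppose two neighbouring marks are at
distance at least $(k+1)b$. The blocks of a repair cut the interval between them into at
most $k+1$ pieces, so some piece has length $\ge b$. By changing only the pieces of
length $\ge b$, and keeping them that long, we can give the interval any length
$\ge(k+1)b$. This preserves the classes of both columns and the fact that one repairs the
other. After the last mark the pieces can be cut to length at most $b$. So it is enough
to test columns and defects for which $i$ and the first levels of all blocks are
$O(k^2b)$. The total time is $(kb)^{O(k)}$.

Finally, $\IELJ+\WEM\vdash F$ iff $\IELJ\vdash\bigwedge_p(\neg p\vee\neg\neg p)\to F$,
where $p$ ranges over the variables of $F$. Indeed, other variables in a derivation can
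be replaced by $\bot$. The remaining instances of $\WEM$ follow from the displayed ones
by induction, since $\IEL\vdash\neg KG\leftrightarrow\neg G$. \fin

\section{$\IELJ$ is {\sf EXPTIME}-hard}\label{SEC8}
The polynomial space bound for $\IEL$ in \cite{KY} rests on the fact that an antecedent
can grow only polynomially many times along a branch of a derivation. With $(J_\to)$ one
can assume $K^np$, then $K^{n-1}p$, and so on, and each of these assumptions is new. We
use this to rewrite a tape.

\begin{theo}\label{LOWER}
The derivability problems for $\IELJ$ and $\IELJ+\WEM$ are {\sf EXPTIME}-hard, already
for formulas built with $\wedge$, $\to$ and $K$.
\end{theo}
\proof The two logics agree on such formulas by Theorem \ref{MAIN}. By \cite{CKS}, every
language in {\sf EXPTIME} is accepted by an alternating machine in polynomial space $N$.
We may assume that the head sweeps the cells $0,\ldots,N-1$ cyclically, since a move to
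the left can be simulated by a full round.

A configuration is a triple $(q,i,c)$ of a state, a position $i\le N$ and a tape. For a
state $q$ and a symbol $a$ the program gives a family $\delta(q,a)$ of sets of pairs
(state, symbol). The accepting configurations are generated by two rules. For $i<N$, the
configuration $(q,i,c)$ is accepting if there is $D\in\delta(q,c_i)$, possibly empty,
such that $(q',i+1,c[i:=a'])$ is accepting for all $(q',a')\in D$. The configuration
$(q,N,c)$ is accepting if $(q,0,c)$ is. Let $(q_0,0,c^0)$ be the initial configuration.

Let $H$ be the conjunction of the following formulas, for all $q$, $a$, $i<N$ and
$D\in\delta(q,a)$:
\begin{gather}
\Big(Kp_{i,a}\wedge\bigwedge_{(q',a')\in D}(p_{i,a'}\to g_{q',i+1})\Big)\to g_{q,i},
\label{H1}\\
g_{q,0}\to Kg_{q,N},\label{H2}\\
\Big(\Big(\bigwedge_{i<N}Kp_{i,c^0_i}\Big)\to g_{q_0,0}\Big)\to g,\qquad Kg\to g.
\label{H3}
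\end{gather}
It has polynomial size. We claim that the machine accepts iff $\IELJ\vdash H\to g$.

Part ``only if''. In $\IELJ$ the modality commutes with $\wedge$ and $\to$. So $H$
implies each of its conjuncts with $K^n$ put in front of all variables. Let
$$
C_n(i,c)=\bigwedge_{l<i}K^np_{l,c_l}\wedge\bigwedge_{i\le l<N}K^{n+1}p_{l,c_l}.
$$
By induction on acceptance, if $(q,i,c)$ is accepting, then $H$ and $C_n(i,c)$ imply
$K^ng_{q,i}$ for all large $n$. For $i<N$ use (\ref{H1}) and the fact that $C_n(i,c)$ and
$K^np_{i,a'}$ imply $C_n(i+1,c[i:=a'])$. For $i=N$ use (\ref{H2}) and the equality
$C_{n+1}(N,c)=C_n(0,c)$. Applied to the initial configuration, this gives $K^ng$ by the
first formula in (\ref{H3}), and then $g$ by the second.

Part ``if''. Suppose the machine does not accept. Consider the pairs $(n,t)$, where
$n\in\omega$ and $t$ maps each pair $(i,a)$ to $\omega\cup\{\infty\}$. Put
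$(n,t)\le(n',t')$ if $n\le n'$ and $t\ge t'$ pointwise, and $j(n,t)=(n+1,t)$. This is an
$\IELJ$-frame. Let $(n,t)$ force $p_{i,a}$ iff $t(i,a)\le n$, and force $g$ iff $t$ has a
finite value. Let it fail to force $g_{q,i}$ iff there is a tape $c$ such that $(q,i,c)$
is not accepting and
\begin{equation}\label{WIT}
t(l,a)\ge n+\chi(l\ge i)+\chi(a\ne c_l)\quad\mbox{for all }l,a.
\end{equation}
Here $\chi$ is $1$ on true conditions and $0$ on false ones. The valuation is monotone.

Suppose $(n,t)$ forces $Kp_{i,a}$ and, because of a tape $c$, does not force $g_{q,i}$.
Then $a=c_i$ by (\ref{WIT}). Every $D\in\delta(q,a)$ contains a pair $(q',a')$ for which
$(q',i+1,c[i:=a'])$ is not accepting. Lower $t(i,a')$ to $n$. The resulting point forces
$p_{i,a'}$ but not $g_{q',i+1}$. So (\ref{H1}) holds everywhere.

Condition (\ref{WIT}) for $g_{q,N}$ at $(n+1,t)$ is the same as for $g_{q,0}$ at $(n,t)$.
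This gives (\ref{H2}). If $(n,t)$ does not force $g$, lower all values $t(i,c^0_i)$ from
$\infty$ to $n+1$. The resulting point forces all $Kp_{i,c_i^0}$ but not $g_{q_0,0}$.
This gives the first formula in (\ref{H3}). The second one holds because the forcing of
$g$ does not depend on $n$. Thus $H$ holds everywhere, while $g$ fails when all values of
$t$ are infinite. \fin

\com The same frame, with a single variable $p$ in place of the $p_{i,a}$, refutes
$$
(Kg\to g)\wedge((Kp\to p)\to g)\to g.
$$
This formula is valid in every finite $\IELJ$-frame, where for large $n$ all points above
$j^n(v)$ are fixed by $j$. So Theorem \ref{UPPER} cannot be obtained by a search for
finite countermodels.

\begin{cor}
For the Turing jump, the following sets of formulas are {\sf EXPTIME}-hard and belong to
{\sf 2EXPTIME}: the formulas solvable under all interpretations, the formulas solvable
under all standard interpretations, and the uniformly valid formulas built with $\wedge$,
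$\to$ and $K$.
\end{cor}
\proof Combine Theorems \ref{MAIN}, \ref{UNIF}, \ref{UPPER} and \ref{LOWER}. \fin

\end{document}
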